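# Holographic Feature Representations by Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinkevich, Davies and Schuurmans showed that a stationary network with homogeneous activations agrees, on its training data, with every optimal linear model over the derivative features of any ordered cut. We give a shorter proof of their full theorem by replacing each label with the mean that the network predicts for it. The network is a global optimum of the relabeled problem, and stationarity makes the relabeling invisible to the linear models. Optimality and uniqueness then follow together. The argument never differentiates the log-partition function, and it uses neither the chain rule nor any theorem on convex functions. Beyond homogeneity, it needs only that $e^t>1+t$ for $t\neq0$ and that a derivative vanishes at a minimum.

## 1 INTRODUCTION

The derivatives of a network's output with respect to its weights can serve as features in a generalized linear model [8]. Zinkevich, Davies and Schuurmans [9] proved that the features from a single ordered cut are *holographic*: at a stationary point, fitting a linear model to them recovers the training predictions of the whole network. This is their main result [9, Theorem 23], restated below as Theorem 7.

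Their development has two halves. The first uses homogeneity and Euler's identity to place the network in the span of its features. (Liang et al. [7, Lemma 2.1] also give this identity for layered networks.) The second, longer half shows that this element of the span is optimal and that all optima agree with it. It starts from differentiability and strict convexity of the loss, and proceeds through calibration and five lemmas on linear families. The most direct alternative that we know is due to Kawaguchi, Huang and Kaelbling [6, Theorem 1]. They assume a differentiable convex loss and a model in the span of its derivatives, and show that a critical point attains the optimal value of the linear problem. To obtain Theorem 7 in this way, one must still establish both assumptions and add strict convexity to pass from values to predictions.

In this paper, we keep the first half and replace the second with a change of labels. The ingredients are classical. Lemma 1 is Gibbs' inequality for an exponential family. Substituting a moment-matching model for the data in a log likelihood is a standard step in maximum entropy theory [2, 3, 4], and predictions are used as labels in distillation [5]. In the maximum entropy argument, moment matching is assumed or established beforehand. Our observation is that relabeling *first* lets one inequality do three jobs: it gives moment matching for the nonlinear network, optimality of the linear model, and uniqueness of the optimal predictions. No result from the references is used in the proofs.

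## 2 FEATURES AND RELABELING

Suppose a logistic model predicts a click probability $\hat y_i$ for an example whose label is $y_i\in\{0,1\}$. If we overwrite every $y_i$ with the fractional label $\hat y_i$, the model fits perfectly, and no competitor of any architecture has smaller loss.

The label enters the logistic loss linearly. For a competitor with log odds $N(x_i)$, the old loss therefore exceeds the new one by $\sum_i(\hat y_i-y_i)N(x_i)$.

Now suppose the model was stationary for the old loss. Since it minimizes the new loss, it is stationary for their difference as well. This says that $\sum_i(\hat y_i-y_i)f(x_i)=0$ for each derivative feature $f$, the property called *calibration* in [9]. So the two losses coincide on linear combinations of these features, and we may minimize the new loss, whose optima we already know. The following sections make this precise.

## 3 FORMALISM

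We work in the setting of [9] throughout.

### 3.1 EXPONENTIAL FAMILIES

A full, minimal, 1-dimensional standard exponential family $p$ with parameter space $\mathbf R$ is specified by a measure $\nu$ on $\mathbf R$ [1]. The measure is not concentrated at one point, and

$$\psi(\theta)=\ln\int e^{\theta\omega}\,d\nu(\omega)$$

is finite for every $\theta\in\mathbf R$. The distribution $p_\theta$ has density $e^{\theta\omega-\psi(\theta)}$ with respect to $\nu$. Its mean $\mu(\theta)$ is finite because $|\omega|\le e^\omega+e^{-\omega}$. The negative log likelihood of an outcome $y$ is

$$\ell(y,\theta)=\psi(\theta)-y\theta. \tag{1}$$

Taking densities with respect to another measure adds a term independent of $\theta$, which affects neither stationarity nor optimality. We use (1) for every real $y$, whether or not it is a possible outcome.

**Lemma 1** *If $\theta'\ne\theta$, then $\ell(\mu(\theta),\theta')>\ell(\mu(\theta),\theta)$.*

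This lemma, Lemma 5 and Theorem 7 are proved in Appendix A.

### 3.2 SUPERVISED LEARNING PROBLEMS

A **problem** $\mathcal P$ consists of such a family $p$, a set $X$, instances $x_1,\dots,x_m\in X$ and labels $y_1,\dots,y_m$. A **model** is any function $N:X\to\mathbf R$, and its **loss** is

$$L(N)=\sum_{i=1}^m\ell(y_i,N(x_i)). \tag{2}$$

A member of a family of models is **optimal** if it minimizes $L$ over that family. Two models are **equal on the training data** if they agree at every $x_i$.

### 3.3 FEATURES AND TOTALITY

Fix a family of models $\{M_w\}_{w\in\mathbf R^S}$ with $S$ finite, and a point $w$.

**Definition 2** *The **feature generated** by $s\in S$ is the right partial derivative $f_s(x)=\partial^+M_w(x)/\partial w_s$. For $S'\subseteq S$, the **associated linear family** $\mathcal L(S')$ is the linear span of $\{f_s\}_{s\in S'}$.*

**Definition 3** *A set $S'\subseteq S$ is **total** on the training data if, for every $i$,*

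$$M_{w+h}(x_i)=M_w(x_i)+\sum_{s\in S'}h_sf_s(x_i)+o(\|h\|) \tag{3}$$

*as $h\to0$ through vectors that vanish outside $S'$.*

Restricting $h$ shows that a subset of a total set $S'$ is total, and that $f_s(x_i)$ is a two-sided partial derivative for each $s\in S'$.

## 4 GENERATED FEATURES UNDER RELABELING

The central step applies to any model family.

**Definition 4** *Let $\hat y_i=\mu(M_w(x_i))$. The **relabeled loss** of a model $N$ is*

$$\hat L(N)=\sum_{i=1}^m\ell(\hat y_i,N(x_i)). \tag{4}$$

The labels $\hat y_i$ are computed once, at $w$, and stay fixed as $N$ varies.

**Lemma 5** *Given a problem $\mathcal P$, a family $\{M_w\}_{w\in\mathbf R^S}$ and a point $w$:*

1. *every model $N$ satisfies $\hat L(N)\ge\hat L(M_w)$, with equality exactly when $N$ equals $M_w$ on the training data;*
2. *if $S'\subseteq S$ is total on the training data and $\partial L(M_w)/\partial w_s=0$ for all $s\in S'$, then $L=\hat L$ on $\mathcal L(S')$.*

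It remains to find one member of $\mathcal L(S')$ that matches $M_w$. This is the only use we make of the structure of a network.

## 5 FEEDFORWARD NETWORKS

A **feedforward network** is a finite directed acyclic graph $(V,E)$ with a set $I$ of input vertices and an output vertex $o^*\notin I$. No edge enters $I$ or leaves $o^*$. Each $v\in I$ carries an input function $g_v:X\to\mathbf R$, which is constant in the case of a bias. Each $v\in V$ carries an activation $a_v:\mathbf R\to\mathbf R$. Weights $w\in\mathbf R^E$ and an instance $x$ determine the vertex values

$$c_v=\begin{cases}a_v(g_v(x)) & \text{if } v\in I,\\[2pt] a_v\Big(\sum_{u:(u,v)\in E}c_u\,w_{(u,v)}\Big)& \text{if } v\notin I,\end{cases} \tag{5}$$

and the model is $M_w(x)=c_{o^*}$. The parameter set is thus $S=E$.

## 6 HOMOGENEITY AND ORDERED CUTS

An activation $a$ is **homogeneous** if $a(\lambda z)=\lambda a(z)$ for all $z\in\mathbf R$ and $\lambda\ge0$. Examples are the identity, relu and leaky relu. A model family is **homogeneous on** a set of parameters if multiplying just those parameters by any $\lambda\ge0$ always multiplies the model by $\lambda$.

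**Definition 6** *An **ordered cut** is a partition of $V$ into $B\supseteq I$ and $T\ni o^*$ with no edge (equivalently, no path) from $T$ to $B$. Its **cut set** is the set of edges from $B$ to $T$.*

**Theorem 7** ([9, Theorem 23]) *Let $\mathcal P$ be a problem, let $\{M_w\}_{w\in\mathbf R^E}$ be the models of a feedforward network with homogeneous activations, and let $E'$ be the cut set of an ordered cut. Then:*

1. *the family is homogeneous on $E'$;*
2. *for any $w$ at which $E'$ is total on the training data and $\partial L(M_w)/\partial w_e=0$ for all $e\in E'$, every optimal model in $\mathcal L(E')$ equals $M_w$ on the training data;*
3. *for any $w$ at which $E$ is total on the training data and $\partial L(M_w)/\partial w_e=0$ for all $e\in E$, every optimal model in $\mathcal L(E)$ equals $M_w$ on the training data.*

*In parts 2 and 3 an optimal model exists, namely $N^*=\sum_{e\in E'}w_ef_e$.*

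Table 1 shows where the proof saves work. Lemma 1 gives a strictly supporting line for $\psi$, so the geometry behind the two arguments is the same. The saving comes from obtaining that line in one calculation and using it directly. The usual route differentiates under the integral, proves strict convexity, and then applies the chain rule and the optimality criterion for convex functions.

| Task | Statements in [9] | Here |
|---|---|---|
| Properties of the loss | Lemma 1 (derivative formula, strict convexity) | $e^t>1+t$ |
| Calibration | Theorem 7 | a derivative vanishes at a minimum |
| Optimal models, for $E'$ and for $E$ | Lemmas 9, 10, 11, 13, 14 and Theorem 21 | the single line (7) |
| Reproducing the network | Lemma 17, Theorems 20 and 23(1) | same idea, proved directly |

Table 1: Comparison with the chain of statements in the main text of [9].

## 7 OTHER ARCHITECTURES AND LOSSES

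Parts 2 and 3 use the graph only through part 1. They therefore hold for any model family that is homogeneous on some set of parameters, with that set in place of $E'$. This includes networks with shared or frozen weights whenever a set of parameters controls exactly the edges of a cut set, since scaling those parameters scales the cut. That is the case of convolutional and residual networks treated in [9, Theorem 24].

The exponential family is likewise used only to construct $\hat L$. Let $L$ be any real function of the training predictions. Suppose there are numbers $r_i$ such that $L(N)-\sum_ir_iN(x_i)$ is minimized exactly by the models equal to $M_w$ on the training data. With this difference as $\hat L$, the proofs of Lemma 5(2) and Theorem 7 apply unchanged. Such a loss need not be convex, differentiable or even continuous.

## 8 CONCLUSION

A network is a globally optimal fit to its own predicted means. At a stationary point, linear models over its generated features incur the same loss on those means as on the true labels. Homogeneity places the network's predictions in the span of the features of any ordered cut, and the holographic representation theorem follows.

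## References

[1] L. D. Brown. *Fundamentals of Statistical Exponential Families with Applications in Statistical Decision Theory*. IMS Lecture Notes–Monograph Series 9, 1986.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[3] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43(5):1470–1480, 1972.

[4] S. Della Pietra, V. Della Pietra, and J. Lafferty. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19(4):380–393, 1997.

[5] G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[6] K. Kawaguchi, J. Huang, and L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 31(12), 2019. arXiv:1904.03673.

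[7] T. Liang, T. Poggio, A. Rakhlin, and J. Stokes. Fisher-Rao metric, geometry, and complexity of neural networks. In *AISTATS*, 2019. arXiv:1711.01530.

[8] J. Nelder and R. Wedderburn. Generalized linear models. *Journal of the Royal Statistical Society A*, 135(3):370–384, 1972.

[9] M. A. Zinkevich, A. Davies, and D. Schuurmans. Holographic feature representations of deep networks. In *UAI*, 2017.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Draw $Y$ from $p_\theta$ and set $Z=(\theta'-\theta)(Y-\mu(\theta))$. Then $\mathbf E[Z]=0$. Also $Z\ne0$ with positive probability, since $p_\theta$ has a positive density and $\nu$ is not concentrated at one point. By (1) and the definition of $\psi$,

$$\ell(\mu(\theta),\theta')-\ell(\mu(\theta),\theta)=\ln\mathbf E[e^Z]>\ln\mathbf E[1+Z]=0.\qquad\blacksquare$$

### A.2 PROOF OF LEMMA 5

For part 1, apply Lemma 1 to each term of (4), with $\theta=M_w(x_i)$.

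For part 2, put $r_i=\hat y_i-y_i$. By (1), every model $N$ satisfies

$$\hat L(N)=L(N)-\sum_i r_iN(x_i). \tag{6}$$

Fix $s\in S'$. By (6) and the hypotheses, the partial derivative of $w'\mapsto\hat L(M_{w'})$ in coordinate $s$ exists at $w$ and equals $-\sum_ir_if_s(x_i)$. By part 1 this function has a minimum at $w$, so $\sum_ir_if_s(x_i)=0$. By linearity, the sum in (6) vanishes for every $N\in\mathcal L(S')$. $\blacksquare$

### A.3 PROOF OF THEOREM 7

*Part 1.* Multiply the weights in $E'$ by $\lambda\ge0$. The values in $B$ do not change, since no edge enters $B$ from $T$. We show by induction in topological order that each value in $T$ is multiplied by $\lambda$. A vertex $v\in T$ is not an input, and each term $c_uw_{(u,v)}$ in (5) gains exactly one factor of $\lambda$: from the weight if $u\in B$, and from the value if $u\in T$. This factor passes through the homogeneous activation $a_v$. Taking $v=o^*$ proves the claim.

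*Parts 2 and 3.* Let $S'=E'$ or $S'=E$, respectively. In both cases $E'$ is total and $N^*\in\mathcal L(S')$. For $t>0$, let $h$ equal $tw$ on $E'$ and zero elsewhere. Part 1 gives $M_{w+h}=(1+t)M_w$, so (3) becomes

$$tM_w(x_i)=tN^*(x_i)+o(t).$$

Dividing by $t$ and letting $t\to0$ shows that $N^*$ equals $M_w$ on the training data. Hence, by Lemma 5, every $N\in\mathcal L(S')$ satisfies

$$L(N)=\hat L(N)\ \ge\ \hat L(N^*)=L(N^*), \tag{7}$$

with equality exactly when $N$ equals $M_w$ on the training data. So $N^*$ is optimal, and the optimal models are precisely those equal to $M_w$ on the training data. $\blacksquare$
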